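# The Optimal Size of Continuous-Time Markov Abstractions of Population Models, and the Limits of Harmonic-Mean Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the state explosion of a population model can be removed by abstracting it to a smaller continuous-time Markov chain? We answer this for density-dependent chains with $d$ species and $\Theta(N^d)$ states, assuming analytic rates, nondegenerate noise, inward drift at the boundary and nondegenerate equilibria. An abstraction may encode and decode states randomly. It must reproduce the transient distribution from every initial state within $\varepsilon$, at all times between a fixed $t_0>0$ and a horizon $T\ge 2t_0$. For $\exp(-N^{1/6}/3)\le\varepsilon\le 1/N$ and $T\le1/\varepsilon$, the least number of abstract states is
$$\Theta\big(N^{(d+1)/2}\log^{(d-1)/2}(1/\varepsilon)\big).$$
Aggregation with harmonic-mean or uniform weights achieves almost none of this saving: whatever the partition, it removes at most a fraction $O(\varepsilon+N^{-1/2})$ of the states. For connected blocks, a similar obstruction holds already for time-bounded reachability of one threshold, provided that the drift leads to the threshold and the fluid hitting time depends on every species.

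## 1 Introduction

*Continuous-time Markov chains* (CTMCs) are the standard stochastic model of reaction networks and other interacting populations. A model with $d$ species and counts of order $N$ has about $N^d$ states. This growth is the main obstacle to *probabilistic model checking*, whose time-bounded queries rest on transient analysis.

Abstraction replaces the model by a smaller CTMC. Hu, Taylor and Zhang [16] partition each variable into intervals and ask which rates the resulting blocks should have. They propose *harmonic-mean* (HM) aggregation and bound its reachability error. Such a bound certifies a given abstraction. It does not say whether a small accurate abstraction exists, or whether averaging rates can produce one.

This paper settles both questions for the population models of Assumption 1. Markov abstraction lowers the exponent from $d$ to $(d+1)/2$ and no further. The exponent has a geometric meaning. Fluctuations have size $\sqrt N$, so the deterministic flow splits into about $N^{(d-1)/2}$ distinguishable tubes. Each tube needs about $N$ states to keep time as precisely as the model does. HM aggregation, by contrast, must keep almost all of the $N^d$ states.

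**Contributions.** Apart from the general inequality in (ii), all results are under Assumption 1. Items (i)–(iii) concern transient distributions from every initial state after a fixed burn-in time.

1. (i) We construct an abstraction with $O\big(N^{(d+1)/2}\log^{(d-1)/2}(N(1+T)/\varepsilon)\big)$ states and error $\varepsilon$ up to time $T$, whenever $\log((1+T)/\varepsilon)\le N^{1/6}$ (Prop. 8).
2. (ii) We prove a singular-value inequality for all finite irreducible CTMCs (Lemma 9). In the same range, and for $\varepsilon$ below a constant, it shows that every abstraction needs $\Omega\big(N^{(d+1)/2}\log^{(d-1)/2}(1/\varepsilon)\big)$ states (Theorem 11).
3. (iii) We show that HM and uniform aggregation with error $\varepsilon$ remove only a fraction $O(\varepsilon+N^{-1/2})$ of the states, for every partition (Theorem 13).
4. (iv) For connected blocks, such as those of interval predicates on a box, we extend this obstruction to time-bounded reachability of one threshold. The drift must lead to the threshold, and the fluid hitting time must depend on every species (Theorem 14).

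The results concern the size of an abstraction, not the cost of building it. The construction in (i) uses transition probabilities of the concrete chain over a short time.

**Related work.** Lumpability gives exact aggregation [7]. Error bounds for a given approximate reduction appear in [1, 16, 20, 21, 22], and we use the transient-distribution criterion of [1, 20]. Diffusion approximation [17] and balanced truncation [18] also simplify population models, but their output is not a CTMC. Backenköhler et al. [5] observed numerically that uniform lumping over boxes spreads distributions out. Theorem 13 shows that no choice of partition avoids the resulting error.

The closest lower bounds are classical. Aldous and Shepp [3] showed that an absorption time with $M$ phases has squared coefficient of variation at least $1/M$. Dmitriev and Dynkin [9] bounded the argument of a single eigenvalue. Both give the cost of one clock. Lemma 9 adds up the costs of many clocks and survives approximation error. Its proof compares displacement at two time scales, as in Ball's Markov type [6]. Aznagulov [4] studies state complexity for a different problem, that of reversible chains with prescribed relaxation modes. We know of no earlier matching bounds for the problem studied here.

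Our construction shares the use of hypersurfaces with milestoning [10], and the reuse of precomputed segments with segmental simulation [13]. We also adapt three analytic devices: exponential Fourier weights [11], logarithmic convexity [2], and pointwise Sobolev inequalities [12].

## 2 Preliminaries

**Population chains.** Let $\Omega\subseteq[0,1]^d$ be a full-dimensional convex polytope, with one affine inequality $\ell\ge0$ for each facet. Let $\mathcal R\subset\mathbb Z^d\setminus\{0\}$ be a finite set of reaction vectors. Each $\nu\in\mathcal R$ has a rate function $\beta_\nu$ that is real analytic near $\Omega$ and positive in its interior. The chain $\mathcal C$ has states $S=N\Omega\cap\mathbb Z^d$ and rates
$$R(s,s+\nu)=N\beta_\nu(s/N)\qquad\text{if }s+\nu\in S .$$
Its generator is $Q$ and its exit rates are $E(s)$. We write $x=s/N$. The *drift* is $F=\sum_\nu\nu\beta_\nu$, and $\phi_t$ is its flow.

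**Assumption 1.**

- (A1) At every $x\in\Omega$, the vectors $\nu$ with $\beta_\nu(x)>0$ generate the group $\mathbb Z^d$.
- (A2) There is $\gamma>0$ such that, for all large $N$, every facet $\ell$ and every $s$ with $\ell(s/N)\le\gamma$, we have $\sum_{s'}R(s,s')\big(\ell(s'/N)-\ell(s/N)\big)\ge\gamma$.
- (A3) The Jacobian of $F$ is invertible at every zero of $F$.

Multistability and oscillation are allowed.

*Example.* Two proteins repress each other. Take $\Omega=[0,1]^2$, degradation rates $\beta_{-\mathbf e_i}=x_i$, and production rates $\beta_{\mathbf e_1}=g(x_2)$ and $\beta_{\mathbf e_2}=g(x_1)$, where $g(u)=\frac14+\frac1{2(1+u^2)}$. Since $\frac12\le g\le\frac34$ and $|g'|<1$, Assumption 1 holds with $\gamma=\frac18$.

**Abstractions.** Fix a burn-in time $t_0>0$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell^1$-norm of a row.

**Definition 2 (Markov abstraction).** An *abstraction* of size $M$ consists of a generator $\hat Q$ on $M$ states, a stochastic $S\times M$ matrix $U$ (the *encoder*), and a stochastic $M\times S$ matrix $A$ (the *decoder*). It is *$(\varepsilon,T)$-accurate* if
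$$\|Ue^{t\hat Q}A-e^{tQ}\|_\infty\le\varepsilon\qquad\text{for all }t\in[t_0,T].$$
The least size of such an abstraction is $M^*(N,\varepsilon,T)$.

The burn-in is needed because all concrete states are distinguishable at time $0$.

**Definition 3 (Averaged aggregation).** Take a partition of $S$, with map $\alpha$ from states to blocks, and weights $w>0$. Let $U$ send $s$ to $\alpha(s)$, let $A$ draw a state of a block with probability proportional to $w$, and put $\hat Q=AQU$. *HM aggregation* is the case $w=N/E$, by the HM identity of [16]. *Uniform aggregation* is the case $w=1$. Absorbing states form separate blocks and have weight $1$.

**Conventions.** Constants $c,C>0$ depend only on the model, on $t_0$, and on the threshold where one is used. They may change from line to line, and $N$ is large. A quantity is *negligible* if it is $O(\exp(-cN^{1/5}))$. It stays negligible when multiplied by $N^{O(N^{1/6})}$.

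We write $\nabla_\nu f(s)=f(s+\nu)-f(s)$ and $\|\nabla f\|^2=\sum_\nu\|\nabla_\nu f\|^2$. Directional derivatives in $x$ are $\partial_\nu$ and $\partial_F$. The *boundary layer* $\partial S$ consists of the states within a large fixed distance $r_0$ of the boundary of $N\Omega$.

We uniformize at rate $\Lambda=4N\sum_\nu(1+\max_\Omega\beta_\nu)$ and put $P=I+Q/\Lambda$. Fix $\theta\in(0,t_0/4]$ so small that
$$|F(\phi_tx)-F(x)|_\infty\le|F(x)|_\infty/10\qquad(x\in\Omega,\ t\le\theta),\tag{1}$$
and let $n=\lfloor\theta\Lambda\rfloor$. The next lemma lets us ignore the boundary.

**Lemma 4 (Localization).**

(a) From any state, the expected time spent in $\partial S$ up to a fixed time is $O(1/N)$.

(b) There is a compact $K\subset\operatorname{int}\Omega$ with nonempty interior such that $\phi_t(K)\subset\operatorname{int}K$ for $t>0$, and $P^n(s,NK)\ge1-Ce^{-cN}$ for all $s$.

(c) There are $1$-periodic trigonometric polynomials $b_\nu\ge c$ of degree at most $B=N^{2/5}$ such that $\sum_\eta(1+|\eta|)^2|\hat b_\nu(\eta)|\le C$ and $b_\nu-\beta_\nu$ is negligible near $K$. They define the *periodic chain* $Q^\natural=N\sum_\nu b_\nu\nabla_\nu$ on $\mathbb Z^d$. Up to time $2t_0$:

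- for $N^{-1/2}\le\Delta\le1$, its rescaled path stays within $\Delta$ of a fixed smooth flow $\phi^\natural$, equal to $\phi$ on $K$, except with probability $Ce^{-cN\Delta^2}$;
- started in $NK$, it can be coupled to agree with $\mathcal C$ except with negligible probability.

Both statements also hold for $P^\natural=I+Q^\natural/\Lambda$ and $P$ up to step $n$, with step $k$ corresponding to time $k/\Lambda$.

All proofs are in Appendix B.

## 3 A Clocked Abstraction

The construction stores only the last *seed* visited and the number of uniformized steps since that visit. The task is to find few seeds.

### 3.1 From smoothing to seeds

*Step 1: sample on a coarse grid.* After order $N$ steps, transition probabilities contain almost no frequencies much above $N^{-1/2}$. A sum over intermediate states can therefore be replaced by a sum over a grid. The grid weights are positive, so the result is again a probabilistic model.

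**Lemma 5 (Smoothing).** Let $J\subseteq\{1,\dots,d\}$ be nonempty and $h\ge B$. Let $\Pi$ be the projection of $\ell^2(\mathbb Z^d)$ onto the frequencies $\zeta\in[-\pi,\pi]^d$ with $\max_{i\in J}|\zeta_i|\ge\pi/h$. Let $Z$ be a product of $k\le n$ operators of the form $\mathbf 1_HP^\natural$ or $\mathbf 1_HP^{\natural*}$, where each set $H$ is invariant under translations in the coordinates $J$. Then $\|\Pi Z\|\le Ce^{-ck/h^2}$.

*Step 2: sample only on sections.* We stop the chain when it first crosses a coordinate hyperplane transversal to the flow. Lemma 5 tolerates this stopping, so the grid is needed in only $d-1$ directions.

**Lemma 6 (Restart).** Let $d\ge2$ and $\log N\le L\le2N^{1/6}$. There is a set $Y\subset NK$ of at most $C(NL)^{(d-1)/2}$ seeds with the following property. For each state $s\in NK$, some probability distribution $p_s$ on $Y\times\{1,\dots,n-1\}$ satisfies
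$$\Big\|P^n(s,\cdot)-\sum_{y,j}p_s(y,j)\,P^{n-j}(y,\cdot)\Big\|_1\le e^{-2L}.$$

### 3.2 The abstract CTMC

**Definition 7 (Clocked abstraction).** The abstract states are the pairs $(y,a)$ with $y\in Y$ and *age* $-2n\le a<n$. The generator is $\hat Q=\Lambda(\hat P-I)$, where $\hat P$ moves

- from $(y,a)$ to $(y,a+1)$ if $a<n-1$;
- from $(y,n-1)$ to $(y',n-j)$ with probability $p_y(y',j)$.

The decoder maps $(y,a)$ to the distribution $P^{\max(a,0)}(y,\cdot)$. The encoder, given $s$, draws $s'\sim P^n(s,\cdot)$ and replaces $s'$ by a fixed state of $NK$ if $s'\notin NK$. It then draws $(y,j)\sim p_{s'}$ and returns $(y,-n-j)$.

The clock is the Poisson process of uniformization, so it introduces no timing error.

**Proposition 8 (Upper bound).** Let $d\ge2$, $\varepsilon\le1$ and $\log((1+T)/\varepsilon)\le N^{1/6}$. With $L=\log(N(1+T)/\varepsilon)$, the clocked abstraction is $(\varepsilon,T)$-accurate and has at most $CN^{(d+1)/2}L^{(d-1)/2}$ states.

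*Example.* The two-protein chain has $(N+1)^2$ states. A CTMC with $O(N^{3/2}\sqrt{\log N})$ states reproduces it within $N^{-100}$ at all times from $t_0$ to $N^{100}$.

## 4 A Matching Lower Bound

We make no assumption on the rates or the structure of the abstraction. The idea is that a CTMC needs many states to carry many functions that oscillate quickly and decay slowly. For $\omega>0$ define the filter
$$D(G)=I-\omega(\omega-G)^{-1}=-G(\omega-G)^{-1},$$
which suppresses time frequencies below $\omega$. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$.

**Lemma 9 (Clock inequality).** Let $G$ be an irreducible generator on at most $M$ states, with stationary distribution $\mu$. For all $\omega,t>0$ and integers $m,r\ge1$, we have on $L^2(\mu)$
$$\sigma_r\big(D(G)^me^{tG}\big)\le\Big(\frac{mM}{r\,\omega t}\Big)^{m/2}.$$

A population chain carries many such functions, namely waves transported by the flow.

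**Lemma 10 (Travelling waves).** There is a constant $\theta'\in(0,t_0/2]$ with the following property. Let $m$ be an integer with $1\le m\le N^{1/6}$, and put $\omega=\sqrt{Nm}$ and $G=Q^\natural-I$. Then there are $r\ge c\,\omega^d$ functions $f_1,\dots,f_r$ on $\mathbb Z^d$, each $N$-periodic with $\|f_j\|_\infty\le C^m$, such that
$$N^{-d}\sum_{s\in NK}\Big|\Big(D(G)^me^{tG}\sum_ja_jf_j\Big)(s)\Big|^2\ge C^{-m}|a|^2$$
for all $a\in\mathbb C^r$ and $t\in[t_0,t_0+\theta']$.

Comparing the two lemmas gives the main result.

**Theorem 11 (Optimal size).** Under Assumption 1 there is $\varepsilon_0>0$ such that, for all large $N$, all $\varepsilon\le\varepsilon_0$ and all $T\ge2t_0$ with $\log((1+T)/\varepsilon)\le N^{1/6}$,
$$c\,N^{\frac{d+1}2}\Big(\log\frac1\varepsilon\Big)^{\frac{d-1}2}\;\le\; M^*(N,\varepsilon,T)\;\le\; C\,N^{\frac{d+1}2}\Big(\log\frac{N(1+T)}\varepsilon\Big)^{\frac{d-1}2}.$$
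The two bounds have the same order when $\varepsilon\le1/N$ and $T\le1/\varepsilon$.

**Proof idea.** Take $m$ to be a small multiple of $\log(1/\varepsilon)$. An accurate abstraction inherits order $\omega^d$ singular values of size $C^{-m}$ from Lemma 10. Lemma 9 then forces $M\ge c\,\omega^{d+1}/m$.

## 5 Averaged Rates Do Not Compress

An averaged aggregation computes with functions that are constant on blocks, but it dissipates energy by the same formula as the concrete chain. If it is accurate, its solution must have almost the same energy as the smooth concrete solution. A step function can achieve this only if nearly all its steps are single states.

To state this, put $\langle f,g\rangle=\sum_sw(s)f(s)\overline{g(s)}$, let $Q^\dagger$ be the adjoint of $Q$, and define $\mathcal B(f,g)=-\langle(Q+Q^\dagger)f,g\rangle$. A *wave* is a function
$$u(s)=\exp\big(z(x)+\mathrm i\lambda\sqrt N\,\psi(x)\big),$$
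where $|\lambda|\le1$ and the real functions $z,\psi$ have $C^3$-norm $O(1)$. Put $V(\psi)=\sum_\nu\beta_\nu(\partial_\nu\psi)^2$ and $S^\circ=S\setminus\partial S$.

**Lemma 12 (Energy comparison).** Let $w$ be the HM or uniform weights, and let $u$ be a wave.

(a) $Qu=O(\sqrt N)$ everywhere, and on $S^\circ$
$$Qu=\big(\mathrm i\lambda\sqrt N\,\partial_F\psi+\partial_Fz-\tfrac{\lambda^2}2V(\psi)+O(N^{-1/2})\big)u .$$

(b) If $\delta=\hat u-u$ satisfies $\|\delta\|_\infty\le\eta\le1$, then
$$cN\sum_{s\in S^\circ}\sum_i|\delta(s+\mathbf e_i)-\delta(s)|^2\le\mathcal B(\hat u,\hat u)-\mathcal B(u,u)+C\eta N^d .$$

Part (b) also holds when the states with $s_1\ge\kappa N$ are made absorbing. In that case $S^\circ$ is restricted to $s_1<\kappa N-r_0$, and $u$ need be a wave only for $s_1\le\kappa N+r_0$.

**Theorem 13 (No partition helps).** Under Assumption 1, every $(\varepsilon,2t_0)$-accurate HM or uniform aggregation has at least $\big(1-C(\varepsilon+N^{-1/2})\big)|S|$ blocks.

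We turn to the setting of [16]. Make the goal $\{s:s_1\ge\kappa N\}$ absorbing, and let it be a union of blocks. Write $\mathsf P_t(s)$ and $\hat{\mathsf P}_t(\alpha(s))$ for the concrete and abstract probabilities of reaching it by time $t$. Call a block *connected* if it is connected in the nearest-neighbour graph of $\mathbb Z^d$. Interval predicates on a box always give connected blocks.

**Theorem 14 (One reachability query).** Let Assumption 1 hold. Suppose that $\Omega_-=\Omega\cap\{x_1\le\kappa\}$ has nonempty interior and that $F_1>0$ on $\Omega_-$. Let $\psi(x)$ be the time at which the flow from $x$ reaches $x_1=\kappa$, and suppose that no partial derivative of $\psi$ vanishes identically on $\Omega_-$. Consider HM or uniform aggregations with connected non-goal blocks such that
$$\sup_{s\in S,\ t\ge0}\big|\mathsf P_t(s)-\hat{\mathsf P}_t(\alpha(s))\big|\to0\qquad(N\to\infty).$$
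Then the ratio of non-goal blocks to non-goal states tends to $1$.

*Example.* For the two proteins take $\kappa=\frac25$. Then $F_1\ge\frac1{10}$ on $\Omega_-$. Near the threshold, $\psi\sim(\kappa-x_1)/(g(x_2)-\kappa)$, which depends on both variables. So if interval predicates remove a fixed fraction of the non-goal states, the worst-case reachability error of HM aggregation stays bounded away from zero.

## 6 Conclusion

For the population models studied here, an accurate Markov abstraction needs $N^{(d+1)/2}$ states up to logarithmic factors, and that many suffice. At high accuracy we determined the logarithmic factor as well. HM and uniform averaging cannot reach this size, or even save a constant fraction as the error tends to zero. The successful abstraction is coarse across the flow and keeps an accurate clock along it. It remains open whether a deterministic partition with freely chosen rates attains the same exponent at fixed accuracy. It is also open whether the upper bound extends to chains with arbitrary absorbing goals, or to errors $e^{-cN}$.

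## References

1. Abate, A., Brim, L., Češka, M., Kwiatkowska, M.: Adaptive aggregation of Markov chains: quantitative analysis of chemical reaction networks. CAV (2015)
2. Agmon, S., Nirenberg, L.: Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. Comm. Pure Appl. Math. 20 (1967)
3. Aldous, D., Shepp, L.: The least variable phase type distribution is Erlang. Stochastic Models 3 (1987)
4. Aznagulov, M.: How many states does an exact relaxation model need? arXiv:2611.27406
5. Backenköhler, M., Bortolussi, L., Großmann, G., Wolf, V.: Analysis of Markov jump processes under terminal constraints. arXiv:2010.10096
6. Ball, K.: Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal. 2 (1992)
7. Buchholz, P.: Exact and ordinary lumpability in finite Markov chains. J. Appl. Probab. 31 (1994)
8. Darling, R., Norris, J.: Differential equation approximations for Markov chains. Probab. Surveys 5 (2008)
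9. Dmitriev, N., Dynkin, E.: On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat. 10 (1946)
10. Faradjian, A., Elber, R.: Computing time scales from reaction coordinates by milestoning. J. Chem. Phys. 120 (2004)
11. Foias, C., Temam, R.: Gevrey class regularity for the solutions of the Navier–Stokes equations. J. Funct. Anal. 87 (1989)
12. Hajłasz, P.: Sobolev spaces on an arbitrary metric space. Potential Anal. 5 (1996)
13. Helfrich, M., Češka, M., Křetínský, J., Martiček, Š.: Abstraction-based segmental simulation of chemical reaction networks. arXiv:2206.06677
14. Hörmander, L.: The Analysis of Linear Partial Differential Operators I. Springer (1983)
15. Horn, R., Johnson, C.: Topics in Matrix Analysis. Cambridge University Press (1991)
16. Hu, B., Taylor, L., Zhang, Z.: Harmonic-mean aggregation of continuous-time Markov chains with reachability error bounds. arXiv:2611.21402
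17. Kurtz, T.: Strong approximation theorems for density dependent Markov chains. Stochastic Process. Appl. 6 (1978)
18. López-Caamal, F., Marquez-Lago, T.: Order reduction of the chemical master equation via balanced realisation. arXiv:1403.1344
19. Lyons, R., Peres, Y.: Probability on Trees and Networks. Cambridge University Press (2016)
20. Michel, F., Siegle, M.: Formal error bounds for the state space reduction of Markov chains. arXiv:2403.07618
21. Michel, F.: Wasserstein error bounds for aggregations of continuous-time Markov chains. arXiv:2512.16634
22. Spork, T., Baier, C., Katoen, J.-P., Klüppelholz, S., Piribauer, J.: Approximate probabilistic bisimulation for continuous-time Markov chains. arXiv:2505.15587

## Appendix A. Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $N,\ d$ | system size, number of species | $U,\ \hat Q,\ A$ | encoder, abstract generator, decoder |
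| $F,\ \phi_t$ | drift, flow | $t_0,\ T,\ \varepsilon$ | burn-in, horizon, error |
| $\Lambda,\ P,\ n$ | uniformization rate, kernel, segment length | $Y,\ p_s$ | seeds, restart law |
| $K,\ \partial S$ | invariant core, boundary layer | $D(G),\ \omega$ | filter and its frequency |
| $Q^\natural,\ b_\nu,\ B$ | periodic chain, its rates, their degree | $w,\ \mathcal B$ | weights, energy form |

## Appendix B. Proofs

### B.1 Proof of Lemma 4 (localization)

For a facet $\ell$ put $v_\ell(s)=\exp(-c_1N\ell(s/N))$. Where $\ell\le\gamma$, one step of $P$ changes $N\ell$ by a bounded amount with mean at least $\gamma N/\Lambda$. For small $c_1$ this gives $Pv_\ell\le(1-c)v_\ell$ there. Elsewhere $Pv_\ell\le Ce^{-c_1\gamma N}$. Hence
$$P^kv_\ell\le(1-c)^k+Ce^{-cN},\qquad e^{tQ}v_\ell\le e^{-cNt}+Ce^{-cN}.$$

(a) Integrate the second bound, and use $\sum_\ell v_\ell\ge c$ on $\partial S$.

(b) Let $K=\{x:\ell(x)\ge\gamma'\text{ for all }\ell\}$. For small $\gamma'>0$, Markov's inequality with $k=n$ gives the probability bound. By (A2) and continuity, $\partial_F\ell\ge\gamma$ on $\Omega\cap\{\ell<\gamma\}$. So the flow preserves $\Omega$ and maps $K$ into its interior.

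(c) Take a cutoff $\Theta$ of Gevrey class $2$ with values in $[0,1]$, equal to $1$ near $K$ and supported in $\operatorname{int}\Omega$ [14, Ch. 1]. Extend $\Theta\beta_\nu+1-\Theta$ periodically, and let $\phi^\natural$ be the flow of the corresponding drift. These functions are positive and of Gevrey class $2$, so their Fourier coefficients are $O(e^{-c\sqrt{|\eta|}})$. Let $b_\nu$ be the truncation to $|\eta|\le B$. The truncation error is negligible.

The concentration bound is the usual fluid estimate: an exponential martingale inequality followed by Gronwall's lemma [8]. By this estimate, a path started in $NK$ stays, except with probability $Ce^{-cN}$, where the rates of the two chains differ negligibly. This gives the coupling. ∎

### B.2 Proof of Lemma 5 (smoothing)

Write $\mathsf K$ for either $P^\natural$ or $P^{\natural*}$. Then
$$\mathsf K=\mathsf K_0+p_0,\qquad \mathsf K_0=I+\sum_\nu p_\nu\nabla_{\pm\nu}.$$
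All coefficients are trigonometric polynomials in $x$ of degree at most $B$, with $p_\nu\ge c$ and $\sum_\nu p_\nu\le\frac12$. Their Fourier coefficients have $\ell^1$-norm $O(1)$ for $p_\nu$ and $O(1/N)$ for $p_0$.

The kernel $\mathsf K_0$ is stochastic, with holding probability at least $\frac12$. The variance identity therefore gives
$$|\mathsf K_0g|^2\le\mathsf K_0|g|^2-\tfrac12\sum_\nu p_\nu|\nabla_{\pm\nu}g|^2 .$$
The column sums of $\mathsf K_0$ are $1+O(1/N)$, so
$$\|\mathsf Kg\|^2\le(1+C/N)\|g\|^2-c\|\nabla g\|^2.\tag{2}$$

Put $\vartheta=\pi/h$ and $\Phi(\zeta)=\min\{\vartheta,\max_{i\in J}|\zeta_i|\}$. For $a\in(0,1]$, let $W_k$ be the Fourier multiplier $e^{a\vartheta k\Phi}$. It commutes with every $\mathbf 1_H$. We need two estimates.

- Multiplication by $e^{2\pi\mathrm i\eta\cdot x}$ shifts frequencies by $2\pi\eta/N$. For $k\le n$ and $|\eta|\le B$, this changes the exponent of $W_k$ by at most $Ca\vartheta|\eta|\le C$. Thus $\|W_kp_\nu W_k^{-1}-p_\nu\|\le Ca\vartheta$ and $\|W_kp_0W_k^{-1}\|\le C/N$.
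- Since $\mathcal R$ generates $\mathbb Z^d$, we have $|\zeta|^2\le C\sum_\nu|e^{\mathrm i\zeta\cdot\nu}-1|^2$. Thus $\|(W_{k+1}W_k^{-1}-I)g\|\le Ca\vartheta\|\nabla g\|$.

Together they give
$$\|W_{k+1}\mathsf KW_k^{-1}g-\mathsf Kg\|\le Ca\vartheta\|\nabla g\|+C\|g\|/N .$$
Combining this with (2) and completing the square,
$$\|W_{k+1}\mathsf KW_k^{-1}g\|^2\le(1+C/N+Ca^2\vartheta^2)\|g\|^2 .$$
Hence $\|W_kZ\|\le Ce^{Ca^2\vartheta^2k}$, with $C$ independent of $a$. On the range of $\Pi$, the operator $W_k$ is multiplication by $e^{a\vartheta^2k}$. Choosing $a$ small proves the lemma. ∎

### B.3 Proof of Lemma 6 (restart)

Put $h=\lfloor c_0\sqrt{N/L}\rfloor$ and $\Delta=C_1\sqrt{L/N}$, with $c_0$ small and $C_1$ large. Then $h\ge B$. Let $(X_k)$ be the chain $P^\natural$ started at $s\in NK$. Let $\mathcal G$ be the event that $|X_k/N-\phi_{k/\Lambda}(x)|_\infty\le\Delta$ for all $k\le n$. By Lemma 4(c), $h^d\Pr(\mathcal G^c)\le e^{-3L}$.

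*The section.* Let $v=|F(x)|_\infty$. We define a stopping step $\tau$ and a set of coordinates $J$.

In the *slow case* $v\theta<100\Delta$, put $\tau=\lfloor n/2\rfloor$ and $J=\{1,\dots,d\}$.

In the *fast case* $v\theta\ge100\Delta$, suppose that $F_i(x)=v$; the opposite sign is symmetric. Choose a power of two $q\in(v\theta/8,v\theta/4]$ and a level $l\in q\mathbb Z$ with $l-x_i\in[v\theta/4,v\theta/2]$. Let $\tau$ be the first entrance step into $H=\{y:y_i\ge Nl\}$, and let $J$ contain all coordinates except $i$. By (1), the $i$-th coordinate of the flow has speed in $[0.9v,1.1v]$.

In both cases, $n/8\le\tau\le3n/4$ on $\mathcal G$.

*Quadrature.* Put $f_j(y)=\Pr(\tau=j,X_j=y)$. By the strong Markov property,
$$(P^\natural)^n(s,\cdot)=\sum_{n/8\le j\le3n/4}\ \sum_yf_j(y)\,(P^\natural)^{n-j}(y,\cdot)\tag{3}$$
up to an $\ell^1$-error of at most $\Pr(\mathcal G^c)$.

Call $y$ a *grid point* if $h$ divides all its coordinates in $J$. Expand the indicator of the grid in characters. If $f$ and $g$ both lie in the kernel of $\Pi$, then $fg$ is orthogonal to every nontrivial character in this expansion. Therefore, for all $f,g\in\ell^2$,
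$$\Big|h^{|J|}\sum_{y\text{ grid}}f(y)g(y)-\sum_yf(y)g(y)\Big|\le h^d\big(\|\Pi f\|\|g\|+\|f\|\|\Pi g\|\big).$$

Apply this with $f=f_j$ and $g=(P^\natural)^{n-j}\mathbf 1_{\{y'\}}$. In the fast case $f_j=\mathbf 1_HP^{\natural*}(\mathbf 1_{H^c}P^{\natural*})^{j-1}\mathbf 1_{\{s\}}$. In the slow case the only nonzero $f_j$ is $(P^{\natural*})^{j}\mathbf 1_{\{s\}}$. The norms of $f$ and $g$ are bounded by (2), and Lemma 5 applies to both. Sum over the $O(N)$ values of $j$ and the $O(N^d)$ reachable $y'$. The total error is at most $N^Ce^{-cN/h^2}$, which is at most $e^{-3L}$ for small $c_0$.

So in (3) we may restrict $y$ to the grid, with weights $h^{|J|}f_j(y)$. Let $Y_s$ be the set of grid points that occur as $X_\tau$ on $\mathcal G$. Dropping the other grid points costs at most $h^d\Pr(\mathcal G^c)$. The remaining weights sum to $1+O(e^{-3L})$; normalize them to obtain $p_s$.

Each point of $Y_s/N$ is within $\Delta$ of $\bigcup_{\theta/9\le t\le\theta}\phi_t(K)$, a compact subset of $\operatorname{int}K$. Hence $Y_s\subset NK$. By Lemma 4(c), we may now replace $P^\natural$ by $P$ at negligible cost. The total error is at most $e^{-2L}$.

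*Counting.* Let $Y=\bigcup_sY_s$. By (A3) and compactness, the set $\{|F|\le u\}$ is covered by $O(1)$ balls of radius $O(u)$.

A fast seed with mesh $q$ satisfies $|F(y/N)|\le Cq$. One of its coordinates is within $O(1)$ of $Nq\mathbb Z$, and the others lie in $h\mathbb Z$. Since $Nq\ge h$, there are $O((Nq/h)^{d-1})$ such seeds. Summing over powers of two $q\le C$ gives $O((NL)^{(d-1)/2})$.

A slow seed satisfies $|F(y/N)|\le C\Delta$, so there are $O((N\Delta/h)^d)=O(L^d)$ of them. This is also $O((NL)^{(d-1)/2})$, because $d\ge2$ and $L\le2N^{1/6}$. ∎

### B.4 Proof of Proposition 8 (upper bound)

The size is $3n|Y|$. Starting from $(y,-n-j)$, the chain $\hat P$ is at $(y,n-j)$ after $2n$ steps. Lemmas 4(b) and 6 thus give
$$\|U\hat P^{2n}A-P^{2n}\|_\infty\le e^{-2L}+Ce^{-cN}.$$
From then on the age is nonnegative. The row $(y,a)$ of $\hat PA-AP$ vanishes for $0\le a<n-1$. For $a=n-1$ it has norm at most $e^{-2L}$, by Lemma 6. Telescoping gives
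$$\|U\hat P^kA-P^k\|_\infty\le ke^{-2L}+Ce^{-cN}\qquad(k\ge2n).$$
Average over a Poisson variable $k$ with mean $\Lambda t$. For $t\ge t_0$ this mean is at least $4n$, so $\Pr(k<2n)\le e^{-cN}$. The error on $[t_0,T]$ is at most $\Lambda Te^{-2L}+Ce^{-cN}\le\varepsilon$. ∎

### B.5 Proof of Lemma 9 (clock inequality)

Write $D=D(G)$. Give the edge $\{y,y'\}$ the conductance $c_{yy'}=\frac12(\mu_yG_{yy'}+\mu_{y'}G_{y'y})$. Then
$$\mathcal E(f):=-\operatorname{Re}\langle Gf,f\rangle_\mu=\sum_{\{y,y'\}}c_{yy'}|f(y)-f(y')|^2 .$$
Let $R_{\rm eff}(y,y')=\sup_f|f(y)-f(y')|^2/\mathcal E(f)$ be the effective resistance. We use two classical facts [19]. First, $R_{\rm eff}$ is a metric. Second, by Foster's theorem, $\sum_{\{y,y'\}}c_{yy'}R_{\rm eff}(y,y')$ equals the number of states minus one.

*A trace bound.* Let $(Y_u)$ be the stationary chain. Applying the triangle inequality along its jumps,
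$$\mathbb E\,R_{\rm eff}(Y_0,Y_u)\le u\sum_{y\ne y'}\mu_yG_{yy'}R_{\rm eff}(y,y')\le2Mu .$$
If $g_1,\dots,g_r$ are orthonormal for $\mathcal E$, then $\sum_j|g_j(y)-g_j(y')|^2\le R_{\rm eff}(y,y')$, by the definition of $R_{\rm eff}$ applied to their unit combinations. Moreover, $Dg(y)=\mathbb E_y[g(Y_0)-g(Y_\tau)]$ for an independent exponential time $\tau$ of rate $\omega$. Jensen's inequality gives
$$\sum_j\|Dg_j\|^2\le2M/\omega .$$

Now let $g_1,\dots,g_r$ be arbitrary. Let $H$ be their Gram matrix for $\mathcal E$, and let $\Gamma$ be the Gram matrix of the $Dg_j$ in $L^2(\mu)$. If $H$ is invertible, the last bound says $\operatorname{tr}(H^{-1}\Gamma)\le2M/\omega$. Two applications of the AM–GM inequality give
$$(\det\Gamma)^{1/r}\le\frac{2M}{\omega r}\cdot\frac{\operatorname{tr}H}{r}.\tag{4}$$
If $H$ is singular, a nontrivial combination of the $g_j$ is constant. Then $\det\Gamma=0$, and (4) still holds.

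*One factor.* Put $u=t/m$ and $Z=De^{uG}$. We may assume that $r$ is at most the number of states. Let $f_1,\dots,f_r$ be the leading orthonormal right singular vectors of $Z$. Since $\frac d{dv}\|e^{vG}f\|^2=-2\mathcal E(e^{vG}f)$, there is $v\in[0,u]$ at which the functions $g_j=e^{vG}f_j$ have $\operatorname{tr}H\le r/(2u)$.

The contraction $e^{(u-v)G}$ maps $Dg_j$ to $Zf_j$. Hence $\Gamma\succeq\operatorname{diag}(\sigma_j(Z)^2)$, and (4) yields
$$\Big(\prod_{j\le r}\sigma_j(Z)\Big)^{2/r}\le\frac M{r\omega u}.$$

*Many factors.* Horn's inequality states that $\prod_{j\le r}\sigma_j(XX')\le\prod_{j\le r}\sigma_j(X)\sigma_j(X')$ [15, Sect. 3.3]. So $\sigma_r(Z^m)^r\le\prod_{j\le r}\sigma_j(Z)^m$, which proves the claim. ∎

### B.6 Proof of Lemma 10 (travelling waves)

Work on $(\mathbb Z/N)^d$ with the normalized $\ell^2$-norm, and put $\chi_\xi(s)=e^{2\pi\mathrm i\xi\cdot s/N}$.

*The functions.* Choose $x^0\in\operatorname{int}K$ with $F(x^0)\ne0$. Let $x^1=\phi_{t_0}(x^0)$, and let $\mathbf n$ be the direction of $F(x^1)\neq0$. Put $F^\natural=\sum_\nu\nu b_\nu$. Choose a small ball $O$ around $x^1$ and a small $\theta'$ such that

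- $F^\natural\cdot\mathbf n\ge c_1>0$ on $O$;
- $\phi^\natural_{-t}(\bar O)\subset\operatorname{int}K$ for $t\in[t_0,t_0+\theta']$.

Take a Gevrey-$2$ bump supported in $O$ and equal to $1$ on a cube of side $1/k$, for a fixed integer $k$. Let $\Theta$ be its Fourier truncation to degree $B$. For a small constant $\rho$, put
$$\Xi=\{\xi\in k\mathbb Z^d:|\xi-\omega\mathbf n|\le\rho\omega\},\qquad f_\xi=(I-G/\omega)^m(\Theta\chi_\xi).$$
Then $r=|\Xi|\ge c\,\omega^d$.

Each application of $G$ widens the spectrum by at most $B$, and $(m+1)B/\omega\le2N^{-1/60}$. So all functions $G^j(\Theta\chi_\xi)$ with $j\le m$ have spectrum in the ball $|\xi'-\omega\mathbf n|\le2\rho\omega$. On this ball the symbol of $N\nabla_\nu$ is
$$2\pi\mathrm i\,\omega\,\mathbf n\cdot\nu+O(\rho\omega+\omega^2/N).\tag{5}$$
In particular, $G/\omega$ increases the $\ell^1$-norm of the Fourier coefficients by at most a constant factor. Thus $\|f_\xi\|_\infty\le C^m$.

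*The filter.* Let $|a|=1$, $g^0=\Theta\sum_\xi a_\xi\chi_\xi$ and $g^j=(G/\omega)^jg^0$. Then
$$D(G)^m\sum_\xi a_\xi f_\xi=(-1)^mg^m .$$
The sum $\sum_\xi a_\xi\chi_\xi$ has period $1/k$ in $x$. The degree of $g^0$ is $o(N)$, so its lattice and continuum norms agree. Hence $\|g^0\|\ge c$.

Every $g^j$ with $j\le m$ is negligible outside $NO$. Indeed, $g^0$ is negligible off the support of the bump, and $G$ has bounded range and norm $O(N)$. By (5),
$$\|g^{j+1}-2\pi\mathrm i\,(F^\natural\cdot\mathbf n)\,g^j\|\le(C\rho+o(1))\|g^j\| .$$
For small $\rho$ it follows that $\|g^{j+1}\|\ge c_1\|g^j\|$ whenever $\|\mathbf 1_{NO}\,g^j\|\ge\|g^j\|/2$. By induction this condition always holds, because $\|g^j\|\ge c\,c_1^j$ is much larger than a negligible quantity. Thus $\|g^m\|\ge C^{-m}$. Also $N\|\nabla g^m\|^2\le Cm\|g^m\|^2$, by (5).

*Slow decay.* Let $g_t=e^{tQ^\natural}g^m$ and
$$\mathcal H=-\tfrac12(Q^\natural+Q^{\natural*})=\tfrac N2\sum_\nu\nabla_\nu^*b_\nu\nabla_\nu-\tfrac12Q^{\natural*}\mathbf 1 .$$
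The last term is multiplication by a function that is bounded and Lipschitz in $x$, uniformly in $N$. Put $q(t)=\langle\mathcal Hg_t,g_t\rangle/\|g_t\|^2$. Then $(\log\|g_t\|)'=-q$, and by Cauchy–Schwarz
$$q'=\frac{\langle[\mathcal H,Q^\natural]g_t,g_t\rangle-2\|\mathcal Hg_t\|^2}{\|g_t\|^2}+2q^2\le\frac{\langle[\mathcal H,Q^\natural]g_t,g_t\rangle}{\|g_t\|^2}.$$
The commutator of $Q^\natural$ with a Lipschitz multiplier has norm $O(1)$. The commutator $[\nabla_{\pm\nu},Q^\natural]$ is a finite sum of terms, each the product of a bounded Lipschitz multiplier, a shift and some $\nabla_{\nu'}$. The Leibniz rule therefore gives
$$|\langle[\mathcal H,Q^\natural]g,g\rangle|\le C\big(N\|\nabla g\|^2+\|\nabla g\|\|g\|+\|g\|^2\big).$$
Since $b_\nu\ge c$, it follows that $q'\le C(q+C)$. As $q(0)\le Cm$, Gronwall's lemma gives $q\le Cm$ on $[0,2t_0]$. Hence $\|g_t\|\ge C^{-m}$ there.

*Location.* Let $t\in[t_0,t_0+\theta']$ and $x\notin K$. Then $\phi_t^\natural(x)$ is at distance at least $c$ from $O$. By Lemma 4(c), $g_t$ is negligible outside $NK$. Since $e^{tG}=e^{-t}e^{tQ^\natural}$, the lemma follows. ∎

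### B.7 Proof of Theorem 11 (optimal size)

The upper bound is Proposition 8 for $d\ge2$. For $d=1$, use $\mathcal C$ itself.

For the lower bound, let $(U,\hat Q,A)$ be $(\varepsilon,2t_0)$-accurate with $M$ states. Take $m,\omega,r,G$ and $f_1,\dots,f_r$ from Lemma 10, and put $\hat G=\hat Q-I$.

*Making the abstraction stationary.* Let $\mu_0$ be the image under $U$ of the uniform distribution on the states in $NK$. Discard the abstract states that are unreachable from $\mu_0$. The generator $G'=\hat G+\mathbf 1\mu_0$ restarts $\hat Q$ at rate $1$. It is irreducible, with stationary distribution $\mu=\int_0^\infty e^{-t}\mu_0e^{t\hat Q}\,dt$.

Both $G'$ and $\hat G$ preserve the constants, and they agree modulo constants. So $\hat Z=D(\hat G)^me^{t_0\hat G}$ differs from $D(G')^me^{t_0G'}$ by an operator of rank at most one. With $j=\lfloor r/3\rfloor$, Lemma 9 gives
$$\sigma_{j+1}(\hat Z)\le\Big(\frac{mM}{j\omega t_0}\Big)^{m/2}\qquad\text{on }L^2(\mu).\tag{6}$$

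*Two maps.* Let $\mathcal K$ be the $L^2$-space of $[0,\theta']\times(NK\cap\mathbb Z^d)$, where each state has mass $N^{-d}$. Define $X,\hat X:\mathbb C^r\to\mathcal K$ by
$$(Xa)(t,\cdot)=D(G)^me^{(t_0+t)G}\sum_ia_if_i,\qquad(\hat Xa)(t,\cdot)=Ue^{t\hat G}\hat ZA\sum_ia_if_i .$$
Lemma 10 gives $\sigma_r(X)\ge C^{-m}$.

We have $D(G)^m=\int e^{uG}k_m(du)$, and likewise for $\hat G$. Here $k_m$ is the $m$-fold convolution of the unit mass at $0$ minus the exponential law of rate $\omega$. Its total variation is at most $2^m$. Its variation on $u>t_0/2$ is at most $3^me^{-\omega t_0/4}$, which is negligible.

For $u\le t_0/2$, the time $t_0+t+u$ lies in $[t_0,2t_0]$, where accuracy and Lemma 4(c) apply. So every column of $X-\hat X$ has norm at most $C^m\varepsilon'$, where $\varepsilon'-\varepsilon$ is negligible. The Hilbert–Schmidt norm of $X-\hat X$ is at most $\sqrt r\,C^m\varepsilon'$, and hence
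$$\sigma_j(X-\hat X)\le C^m\varepsilon' .$$

*Comparison.* The map $\hat X$ is a composition of three maps.

- The first is $a\mapsto A\sum_ia_if_i\in L^2(\mu)$. Its columns have norm at most $C^m$, so its $j$-th singular value is at most $C^m$ by the same Hilbert–Schmidt argument.
- The second is $\hat Z$.
- The third is $f\mapsto(Ue^{t\hat G}f)_{t\le\theta'}$. It is a contraction from $L^2(\mu)$ to $\mathcal K$, by Jensen's inequality and the formula for $\mu$.

We use the inequalities $\sigma_{i+k-1}(X+X')\le\sigma_i(X)+\sigma_k(X')$ and $\sigma_{i+k-1}(XX')\le\sigma_i(X)\sigma_k(X')$, valid for arbitrary $X,X'$ [15, Sect. 3.3]. With (6) they give
$$C^{-m}\le\sigma_r(X)\le\sigma_{2j}(\hat X)+\sigma_j(X-\hat X)\le C^m\Big[\Big(\frac{mM}{j\omega t_0}\Big)^{m/2}+\varepsilon'\Big].$$
Choose $m=\lfloor c_2\log(1/\varepsilon)\rfloor$ with $c_2$ small, and then choose $\varepsilon_0$ small. Then $1\le m\le N^{1/6}$ and $C^{2m}\varepsilon'\le\frac12$. Taking $m$-th roots,
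$$M\ge c\,j\omega/m\ge c\,\omega^{d+1}/m=c\,N^{(d+1)/2}m^{(d-1)/2}.\qquad∎$$

### B.8 Proof of Lemma 12 (energy comparison)

(a) This follows from the Taylor expansion
$$\frac{u(s+\nu)}{u(s)}=1+\frac{\mathrm i\lambda\,\partial_\nu\psi}{\sqrt N}+\frac{\partial_\nu z-\frac{\lambda^2}2(\partial_\nu\psi)^2}N+O(N^{-3/2}).$$

(b) By (A1) and (A2), $E(s)$ has order $N$, so $c\le w\le C$. Where no transition is blocked by the boundary, $w$ is a fixed smooth function of $x$. Hence $(wQ)(s)=O(1)$ on $S^\circ$, and it is $O(N)$ on the $O(N^{d-1})$ states of $\partial S$. So $\|wQ\|_1\le CN^d$.

On $S^\circ$,
$$w(s)\,Q^\dagger u(s)=\sum_\nu w(s-\nu)R(s-\nu,s)\big(u(s-\nu)-u(s)\big)+(wQ)(s)\,u(s).$$
Thus $Q^\dagger u=-\mathrm i\lambda\sqrt N(\partial_F\psi)u+O(1)$ there, and the leading terms of $Qu$ and $Q^\dagger u$ cancel. On $\partial S$ both are $O(N)$. Hence $\|(Q+Q^\dagger)u\|_1\le CN^d$, and $|\mathcal B(u,\delta)|\le C\eta N^d$.

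We also have the identities
$$\sum_{s,s'}w(s)R(s,s')|\delta(s')-\delta(s)|^2=\mathcal B(\delta,\delta)+\sum_s(wQ)(s)|\delta(s)|^2,$$
$$\mathcal B(\delta,\delta)=\mathcal B(\hat u,\hat u)-\mathcal B(u,u)-2\operatorname{Re}\mathcal B(u,\delta).$$
So the left side of the first identity is at most the right side of (b).

By (A1) and compactness, each $s\in S^\circ$ is joined to $s+\mathbf e_i$ by a path of bounded length whose edges have rate at least $cN$ in one direction. We choose $r_0$ large enough that these paths avoid the boundary. The left side of the first identity therefore dominates the left side of (b).

For an absorbing threshold, treat the $O(N^{d-1})$ states within $r_0$ of it as part of the boundary layer. Goal states further away contribute nothing to any of the sums. ∎

### B.9 Proof of Theorem 13 (no partition helps)

*Test functions.* For a coordinate $i$ and $\lambda\in[0,1]$, let $u_t$ be the wave with
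$$\psi_t(x)=\phi_t(x)_i,\qquad z_t(x)=-\frac{\lambda^2}2\int_0^tV(\psi_v)(\phi_{t-v}x)\,dv .$$
Then $\partial_t\psi_t=\partial_F\psi_t$ and $\partial_tz_t=\partial_Fz_t-\frac{\lambda^2}2V(\psi_t)$. By Lemma 12(a), the residual $\partial_tu_t-Qu_t$ is $O(N^{-1/2})$ on $S^\circ$ and $O(\sqrt N)$ on $\partial S$. Duhamel's formula and Lemma 4(a) give $\|e^{tQ}u_0-u_t\|_\infty\le CN^{-1/2}$ for $t\le2t_0$.

Put $\hat u_t=Ue^{t\hat Q}Au_0$ and $\delta_t=\hat u_t-u_t$. On $[t_0,2t_0]$,
$$\|\delta_t\|_\infty\le\eta:=\varepsilon+CN^{-1/2}.$$
We may assume that $\eta$ is smaller than a suitable constant, since otherwise the claim is trivial.

*The error has small energy.* The matrix $UA$ is the orthogonal projection onto block-constant functions, and $\partial_t\hat u_t=UAQ\hat u_t$. Hence
$$\tfrac d{dt}\|\hat u_t\|^2=-\mathcal B(\hat u_t,\hat u_t),\qquad\tfrac d{dt}\|u_t\|^2=-\mathcal B(u_t,u_t)+O(N^{d-1/2}).$$
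At times $t_0$ and $2t_0$ the two squared norms differ by $O(\eta N^d)$.

Take $\lambda=1$, and collect the errors for all $i$ and $t$ into one function $\delta:S\to L^2([t_0,2t_0];\mathbb C^d)$. Put $\mathsf g(s)=\sum_k\|\delta(s+\mathbf e_k)-\delta(s)\|^2$. Integrating Lemma 12(b) over time gives
$$\sum_{s\in S^\circ}\mathsf g(s)\le C\eta N^{d-1}.\tag{7}$$

*Merged states force large differences.* Let $s\ne s'$ lie in one block. Then $\hat u_t(s)=\hat u_t(s')$, so $|u_t(s)-u_t(s')|\le2\eta$ for every $\lambda\in[0,1]$. The amplitudes $e^{z_t}$ are bounded below. Hence the phase difference $\sqrt N|\psi_t(x)-\psi_t(x')|$ is less than $1$: otherwise some $\lambda$ would scale it to exactly $1$, which is impossible for small $\eta$.

For $\lambda=1$, it follows that $|u_t(s)-u_t(s')|$ is at least $c$ times this phase difference. The maps $\phi_t$ are uniformly bi-Lipschitz for $t\le2t_0$. Therefore
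$$|s-s'|_\infty\le C_2\sqrt N,\qquad\|\delta(s)-\delta(s')\|\ge c_3|s-s'|_\infty/\sqrt N.\tag{8}$$

*Counting.* Call $s$ *good* if every lattice cube centred at $s$ with radius at most $2C_2\sqrt N$ lies in $S^\circ$ and has $\mathsf g$-average at most $c_4/N$. By the Vitali covering lemma and (7), all but $C\eta N^d/c_4+CN^{d-1/2}$ states are good.

Let $s$ be good. The Poincaré inequality bounds the root-mean-square oscillation of $\delta$ on the cube of radius $k$ around $s$ by $Ck\sqrt{c_4/N}$. Telescoping over dyadic radii, $\delta(s)$ is within $Ck\sqrt{c_4/N}$ of its mean on that cube.

Suppose that $s,s'$ are good and at distance $k\le C_2\sqrt N$. Their cubes of radius $k$ both lie in the cube of radius $2k$ around $s$. Hence
$$\|\delta(s)-\delta(s')\|\le Ck\sqrt{c_4/N}.$$
For small $c_4$ this contradicts (8). So each block contains at most one good state. ∎

### B.10 Proof of Theorem 14 (one reachability query)

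Let $\tau$ and $\hat\tau$ be the concrete and abstract hitting times of the goal.

*The concrete transform.* On non-goal states outside $\partial S$, the drift of $x_1$ is at least $c$. Dynkin's formula and Lemma 4(a) give $\Pr_s(\tau>t^*)\le\frac12$ for a constant $t^*$ and all $s$. By the Markov property, $\mathbb E_s\tau\le C$, and the expected time in $\partial S$ before $\tau$ is $O(1/N)$.

By transversality, $\psi$ is analytic near $\Omega_-$, and $\partial_F\psi=-1$. For $s_1\le\kappa N+r_0$, let $u$ be the wave with phase $\psi$ and
$$z(x)=-\frac{\lambda^2}2\int_0^{\psi(x)}V(\psi)(\phi_vx)\,dv .$$
Put $u=1$ on the remaining states. Then $u=1+O(N^{-1/2})$ on the goal.

By Lemma 12(a), the residual $(Q+\mathrm i\lambda\sqrt N)u$ on non-goal states is $O(N^{-1/2})$ outside $\partial S$ and $O(\sqrt N)$ on it. Dynkin's formula gives, uniformly in $s$ and $|\lambda|\le1$,
$$\mathbb E_s\,e^{\mathrm i\lambda\sqrt N\tau}=u(s)+O(N^{-1/2}).$$
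The same residual bound gives $\mathcal B(u,u)=O(N^{d-1/2})$.

*The abstract transform.* Since $z=O(\lambda^2)$, Lévy's truncation inequality gives, for non-goal $s$ and $k\ge2$,
$$\Pr\nolimits_s\big(\sqrt N|\tau-\psi(x)|>k\big)\le Ck^{-2}+CN^{-1/2}.$$
Set $\lambda=1$ and $\hat u(s)=\mathbb E_{\alpha(s)}[e^{\mathrm i\sqrt N\hat\tau};\hat\tau<\infty]$. On the window $|t-\psi(x)|\le k/\sqrt N$, the function $e^{\mathrm i\sqrt Nt}$ has variation $2k$. The distribution functions of $\tau$ and $\hat\tau$ differ by $o(1)$ uniformly. Integrating by parts, and then letting $k$ grow, gives $\|\hat u-u\|_\infty=o(1)$.

First-step analysis gives $UAQ\hat u=-\mathrm i\sqrt N\hat u$ off the goal, and $Q\hat u=0$ on it. Hence $\langle Q\hat u,\hat u\rangle$ is purely imaginary, so $\mathcal B(\hat u,\hat u)=0$. Lemma 12(b), with $\delta=\hat u-u$, now gives
$$\sum_{s\in S^\circ}\sum_i|\delta(s+\mathbf e_i)-\delta(s)|^2=o(N^{d-1}).$$

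*Counting.* Fix $\rho>0$. Suppose that the edge $\{s,s+\mathbf e_i\}$ lies inside a block, with $s\in S^\circ$ and $|\partial_i\psi(x)|\ge\rho$. It contributes at least $c\rho^2/N$ to the last sum. So there are $o(N^d)$ such edges.

By analyticity, the zero set of $\partial_i\psi$ in $\Omega_-$ is closed and has measure zero. Letting $\rho\to0$ shows that only $o(N^d)$ edges lie inside non-goal blocks. A connected block with $k$ states contains at least $k-1$ edges. Hence the numbers of non-goal states and non-goal blocks differ by $o(N^d)$. ∎
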